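# Idiosyncratic Covariance Estimation in Nonlinear Factor Models: The Price of Not Observing the Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a sparse idiosyncratic covariance matrix from $p$ series observed at $T$ dates, when the mean of each series is an unknown $\alpha$-Hölder function of $K$ unobserved factors. The factors follow an arbitrary path in the unit cube. Given the factors, the errors are sub-Gaussian, independent over time and possibly heteroskedastic, with an unknown dependency graph of degree less than $m$. Let $n=\lfloor p/m\rfloor$. For fixed $\alpha,K$ and $\log(pT)\le T\le n^2$, we show that the minimax rate is, up to logarithmic factors,
$$m\{T^{-1/2}+T^{-2\alpha/K}+(nT)^{-2\alpha/(4\alpha+K)}\}.$$
This holds in spectral norm under a pervasiveness condition, and without that condition if a small fixed fraction of the series is excluded from the loss. The last term is absent when the factors are observed, so it is the price of not observing them. The rate is attained by an exhaustive search. A polynomial-time convex estimator attains the observed-factor rate, up to logarithms, once $n\ge T^{\min(1,4\alpha/K)}$. For $K>2\alpha$ and $m=1$, polynomials of polylogarithmic degree in the data cannot do so with any smaller power of $T$.

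## 1 Introduction

The variables in a large panel often share a few causes and are otherwise only sparsely dependent. Fan, Liao and Mincheva (2013) call this *conditional sparsity*. They work in the linear model $y_{it}=b_i'f_t+u_{it}$ with pervasive latent factors. Their POET estimator removes the leading principal components and thresholds the remainder. It estimates the idiosyncratic covariance $\Sigma_u$ with entrywise accuracy $\sqrt{(\log p)/T}+1/\sqrt p$. The first term is the accuracy with observed factors (Fan, Liao and Mincheva, 2011). Hence a large enough cross-section is as good as observing the factors.

Conditional sparsity does not itself involve linearity. Binary test items depend nonlinearly on ability, and gene expression depends nonlinearly on the state of a cell. In both cases the noise level also varies with the latent cause. We therefore consider
$$y_{it}=g_i(f_t)+u_{it},\qquad i\le p,\ t\le T, \tag{1.1}$$
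where only $y_{it}$ is observed. The functions $g_i$ are unknown and $f_t\in\mathbb R^K$. We condition on the factors throughout, so they may be dependent or nonstationary. The errors have mean zero, and their law may vary with $f_t$. With $u_t=(u_{1t},\dots,u_{pt})'$, the target is
$$\Sigma_u=(\sigma_{u,ij})=\frac1T\sum_{t=1}^T\operatorname{cov}(u_t).$$
The common component in (1.1) can have full rank and no eigenvalue gap. Can a large cross-section still replace the factors, and how large must it be?

We give three results, for sub-Gaussian errors that are independent over time. In each, $m$ measures the cross-sectional dependence and $n=\lfloor p/m\rfloor$.

1. A convex program followed by thresholding satisfies an oracle inequality that assumes only a size bound on the common component (Theorem 3.1). For $\alpha$-Hölder functions its entrywise accuracy is $T^{-1/2}+T^{-2\alpha/K}+n^{-1/2}$, up to logarithms. This applies to all series under a pervasiveness condition, and otherwise to all but any fixed fraction.

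2. For errors with a sparse dependency graph and $T\le n^2$, we determine the minimax rate up to logarithms, with latent and with observed factors (Theorem 3.2). The two rates differ by the term $(nT)^{-2\alpha/(4\alpha+K)}$ per entry. It is dominated by the others exactly when $n\gtrsim T^{\min\{K/(4\alpha),\,4\alpha/K\}}$.

3. For $K\ge2\alpha$ and $m=1$, low-degree polynomials cannot improve substantially on $\min\{p^{-1/2},T^{-2\alpha/(2\alpha+K)}\}$ (Theorem 3.3). This is evidence that, in a range of parameters, the term $1/\sqrt p$ is a computational cost that exceeds the statistical one.

Work after POET has treated weak factors and overestimated factor numbers (Shah et al., 2020; Fan and Liao, 2022; Fan, Yan and Zheng, 2024; Liao et al., 2026). These papers use the linear model. The closest nonlinear work is Feng (2023), who estimates $g_i(f_t)$ at the optimal regression rate by neighbor matching and local principal components. That paper targets the common component. Its rate, inserted into the residual-based bound of Fan, Liao and Mincheva (2013, Theorem A.1), would give an entrywise accuracy of about $T^{-\alpha/(2\alpha+K)}$, which is never parametric. Conditional covariances given a latent trait are also used in psychometrics (Douglas et al., 1998). We know of no earlier minimax result for $\Sigma_u$ in (1.1).

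Our method descends from difference-based variance estimation with an observed design (Rice, 1984; Hall, Kay and Titterington, 1990). The term $T^{-2\alpha/K}$ is the known effect of the mean under a fixed design (Wang et al., 2008; Cai, Levine and Wang, 2009). Faster rates are possible for homoskedastic errors and a random design (Aronow and Lopatto, 2026; Dobriban et al., 2026). Here the design is hidden, so the differences must be learned from the series to which they are then applied.

Section 2 constructs the estimator, and Section 3 states the theory. Section 4 discusses the threshold, Section 5 gives applications, and Section 6 concludes. Proofs are in the appendix.

We write $x_{it}=g_i(f_t)$ and $Y=X+U$ for the $p\times T$ matrices in (1.1). Their rows are $Y_i,X_i,U_i\in\mathbb R^T$ and their columns are $y_t,x_t,u_t$. The norms $\|A\|$, $\|A\|_F$, $\|A\|_1$ and $\|A\|_{\max}$ are the spectral, Frobenius, maximum column sum and entrywise norms. The sum of all absolute entries is $|A|_1$. The *trimmed* spectral norm is
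$$\|A\|_{(\epsilon)}=\min_{|J|\ge(1-\epsilon)p}\|A_{JJ}\|.$$
We put $\ell=\log(pT)$. The letters $c,C$ denote positive constants that do not depend on $p,T,m$.

## 2 Regularized Covariance Matrix via Contrasts

### 2.1 Contrasts and the nonlinear factor model

Fix an integer $\kappa$ with $2\le\kappa<T$. A *contrast* is a vector in $\mathbb R^T$ with at most $\kappa$ nonzero entries, which sum to zero. Define
$$\mathcal W_\kappa=\Big\{W=\sum_k v_kv_k':\ \text{each }v_k\text{ is a contrast, and }W_{tt}=1/T\text{ for all }t\Big\}.$$
This set is convex and compact. Its elements have factor width at most $\kappa$ in the sense of Boman et al. (2005). For $\kappa=2$ they correspond to fractional matchings of the dates. A contrast satisfies $vv'\preceq\kappa\operatorname{diag}(vv')$ and $|v|_1^2\le\kappa\|v\|^2$. Hence every $W\in\mathcal W_\kappa$ satisfies
$$\|W\|\le\kappa/T,\qquad \|W\|_F^2\le\kappa/T,\qquad |W|_1\le\kappa. \tag{2.1}$$

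For fixed $W\in\mathcal W_\kappa$, errors that are uncorrelated over time give
$$E(YWY')=\Sigma_u+XWX',$$
whatever the heteroskedasticity. We measure the bias by
$$\beta_i(W)=X_i'WX_i,\qquad \bar\beta(W)=\frac1p\sum_{i=1}^p\beta_i(W),\qquad \delta_\kappa=\min_{W\in\mathcal W_\kappa}\bar\beta(W).$$

Let $\mathcal C^\alpha$ be the unit Hölder ball on $[0,1]^K$. Thus, with $k=\lceil\alpha\rceil-1$, the derivatives of order $0,\dots,k$ are bounded by one, and those of order $k$ are $(\alpha-k)$-Hölder with constant one. Let $D=\binom{K+k}{K}$ be the number of monomials of degree at most $k$.

**Proposition 2.1.** *(i) Suppose that all $g_i\in\mathcal C^\alpha$, all $f_t\in[0,1]^K$, and $\kappa\ge D+1$. For every integer $j\ge0$ with $N=2^{jK}\le T$, there is $W\in\mathcal W_\kappa$, depending on the factors but not on the $g_i$, such that*
$$\max_i\beta_i(W)\le C\Big(N^{-2\alpha/K}+\frac{\log T}T\Big),\qquad \|W-I/T\|_F\le\frac{C\sqrt N}{T}.$$
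*In particular, $\delta_\kappa\le C(T^{-2\alpha/K}+T^{-1}\log T)$.*

*(ii) If $x_{it}=\mu_i+b_i'f_t$ and $\kappa\ge K+2$, then $\delta_\kappa\le C\|X\|_{\max}^2/T$.*

The positions of the $f_t$ are arbitrary here, although every date must receive the same weight.

### 2.2 The estimator and its least squares form

By Theorem 2.1 of Fan, Liao and Mincheva (2013), POET thresholds $YWY'$, where $W$ minimizes $\sum_iY_i'WY_i$ subject to $TW$ being a projection of rank $T-K$. We keep this objective and change the constraint. Let
$$\widehat W=\arg\min_{W\in\mathcal W_\kappa}\Big\{\frac1p\sum_{i=1}^pY_i'WY_i+\lambda\psi(W)\Big\},\qquad \lambda=\sqrt{\ell/n}, \tag{2.2}$$
where
$$\psi(W)=\sum_{s,t}\int_0^{|W_{st}|}\log(1+T^2w)\,dw .$$
The penalty prevents any one series from having much influence on $\widehat W$. For a threshold $\tau>0$, define
$$\widetilde\Sigma=(\tilde\sigma_{ij})=Y\widehat WY',\qquad \widehat\Sigma_u=\big(\tilde\sigma_{ij}\,1\{|\tilde\sigma_{ij}|\ge\tau\}\big). \tag{2.3}$$
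Neither the factors nor the functions $g_i$ are estimated.

Problem (2.2) is a convex program in $\binom T\kappa$ positive semidefinite blocks of size $\kappa$. For fixed $\kappa$ it can be solved to accuracy $(pT)^{-C}$ in polynomial time. By the strong convexity in (C.2), an error of this size does not affect our bounds.

A fixed diagonal also appears in the dual of minimum trace factor analysis (Saunderson et al., 2012). Landa, Coifman and Kluger (2021) observed that doubly stochastic weights cancel heteroskedastic noise, which is the same mechanism for $\kappa=2$.

## 3 Asymptotic Properties

### 3.1 Assumptions

Fix a constant $M\ge1$, and let $1\le m\le p$ be a known integer. We assume $\ell\le T$ throughout.

**Assumption 3.1.** (i) The vectors $u_1,\dots,u_T$ are independent with mean zero. For all $i,t$ and real $z$, $Ee^{zu_{it}}\le e^{Mz^2}$ and $|x_{it}|\le M\sqrt\ell$.

(ii) One of the following holds.

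- **(D)** There is a graph on $\{1,\dots,p\}$, with degrees less than $m$, such that $(u_{it})_{i\in A}$ and $(u_{it})_{i\in B}$ are independent for every $t$ whenever $A$ and $B$ are disjoint and joined by no edge.
- **(G)** Each $u_t$ is Gaussian, $\|\operatorname{cov}(u_t)\|_1\le Mm$, and $\lambda_{\min}(\operatorname{cov}(u_t))\ge1/M$.

The graph in (D) is unknown. Condition (D) allows discrete data, and (G) allows a covariance with no zero entries. Following Bickel and Levina (2008), we measure sparsity by
$$m_p=\max_i\sum_j|\sigma_{u,ij}|^q,\qquad q\in[0,1),$$
with $0^0=0$. Under (D) with $q=0$, we have $m_p\le m$.

The next assumption is needed only for conclusions about every series.

**Assumption 3.2** (Pervasiveness). There is $\nu\ge1$ such that, for every contrast $v$,
$$\max_{i\le p}(v'X_i)^2\le\frac\nu p\sum_{i=1}^p(v'X_i)^2 .$$

**Remark 3.1.**

1. Assumption 3.2 requires the effect of the factors to be spread over the panel, but places no lower bound on its size. In the linear model it holds if $\max_ib_i'(p^{-1}\sum_jb_jb_j')^{-1}b_i\le\nu$. The assumptions of POET imply this.

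2. For $\kappa=2$ it holds if the $g_i$ are uniformly Lipschitz and $p^{-1}\sum_i\{g_i(f)-g_i(\tilde f)\}^2\ge c\|f-\tilde f\|^2$.

3. For general $\kappa$, suppose the $g_i$ have uniformly bounded continuous derivatives up to order $\kappa-1$ on the cube. Suppose also that each monomial of degree less than $\kappa$ equals a constant plus $p^{-1}\sum_ia_ig_i$, with $p^{-1}\sum_ia_i^2\le C$. At any $\kappa$ points, $g_i$ agrees with a polynomial of degree less than $\kappa$ with bounded coefficients, by Kergin interpolation (Micchelli, 1980). Assumption 3.2 then follows from the Cauchy–Schwarz inequality.

4. Some such condition is necessary. Let $f_t\in\{0,1\}$ be independent fair coins, let $y_{1t}=\pm1$ have mean $f_t-1/2$, and let all other series be independent noise. The data have the same law as when $g_1=0$, but $\sigma_{u,11}$ equals $3/4$ instead of $1$.

### 3.2 Convergence of the idiosyncratic covariance

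Let
$$\omega_T=\delta_\kappa+\sqrt{\frac\ell T}+\frac{\ell^{3/2}}{\sqrt n}.$$

**Theorem 3.1.** *Suppose Assumption 3.1 holds. There is $C=C(M,\kappa)$ such that, with probability at least $1-C/(pT)$, the estimator (2.3) has the following properties.*

*(i) For every $\epsilon\in(0,1)$ and $\tau\ge C\omega_T/\epsilon$,*
$$\|\widehat\Sigma_u-\Sigma_u\|_{(\epsilon)}\le2m_p\tau^{1-q}.$$

*(ii) If Assumption 3.2 also holds, then $\|\widetilde\Sigma-\Sigma_u\|_{\max}\le C\nu\omega_T/2$, and for every $\tau\ge C\nu\omega_T$,*
$$\|\widehat\Sigma_u-\Sigma_u\|\le2m_p\tau^{1-q}.$$
*If in addition $\lambda_{\min}(\Sigma_u)\ge c_1\ge4m_p\tau^{1-q}$ for some $c_1>0$, then $\|\widehat\Sigma_u^{-1}-\Sigma_u^{-1}\|\le4m_p\tau^{1-q}/c_1^2$.*

**Remark 3.2.** For Hölder functions with $K\le4\alpha$ and $\kappa\ge D+1$, Proposition 2.1 shows that $\delta_\kappa$ is negligible. If $m$ and $\nu$ are bounded, part (ii) then gives the spectral-norm rate of POET, up to logarithms, in a nonlinear and heteroskedastic model.

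### 3.3 The minimax rate

Fix $\alpha$ and $K$, and let $\kappa=D+1$. Let $\mathcal H$ be the class of models (1.1) with all $g_i\in\mathcal C^\alpha$ and $f_t\in[0,1]^K$ that satisfy Assumption 3.1 with (D). In this class $\|\Sigma_u\|$ can be of order $m$. Let $\mathcal H_\nu$ be the subclass that also satisfies Assumption 3.2. Put
$$\rho=T^{-1/2}+T^{-2\alpha/K}+(nT)^{-2\alpha/(4\alpha+K)}. \tag{3.1}$$

**Theorem 3.2.** *Fix $\nu\ge7\kappa$ and $0<\epsilon\le1/64$. Let $(\mathcal M,\|\cdot\|_\star)$ be either $(\mathcal H_\nu,\|\cdot\|)$ or $(\mathcal H,\|\cdot\|_{(\epsilon)})$. Suppose that $\ell\le T\le n^2$ and $T$ is sufficiently large.*

*(i) There is a randomized estimator $\check\Sigma_u$ such that*
$$\sup_{\mathcal M}P\big(\|\check\Sigma_u-\Sigma_u\|_\star>C\ell^2m\rho\big)\le C/(pT).$$

*(ii) Every estimator $\check\Sigma_u$ satisfies*
$$\sup_{\mathcal M}P\big(\|\check\Sigma_u-\Sigma_u\|_\star\ge c\,m\rho\big)\ge1/4.$$

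*(iii) If the estimators may also use $f_1,\dots,f_T$, then (i) and (ii) hold with the last term of (3.1) deleted.*

*The constants depend only on $\alpha,K,M,\nu,\epsilon$.*

**Remark 3.3.**

1. The last term of (3.1) is at most the larger of the first two if and only if
$$n\ge T^{\min\{K/(4\alpha),\,4\alpha/K\}}. \tag{3.2}$$
The exponent is at most one, with equality only when $K=4\alpha$. Thus $n\ge T$ suffices for every smoothness and every fixed number of factors.

2. The last term balances two errors. Dividing the factor space into $N$ cells leaves a bias $N^{-2\alpha/K}$. Learning which dates share a cell costs $\sqrt{N/(nT)}$.

3. For bounded $m$, the restriction $T\le n^2$ follows from the condition $T=o(p^2)$ imposed by Fan, Liao and Mincheva (2013).

### 3.4 A barrier for low-degree estimators

The estimator in Theorem 3.2(i) searches over all factor paths on a grid. Theorem 3.1 shows that the convex estimator attains the observed-factor rate, up to logarithms, when
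$$n\ge T^{\min\{1,\,4\alpha/K\}}. \tag{3.3}$$
This agrees with (3.2) when $K\ge4\alpha$. To examine smaller $n$ we use the low-degree framework of Schramm and Wein (2022).

**Theorem 3.3.** *Let $K\ge2\alpha$ and $m=1$. For every integer $L\ge1$ there is a prior on $\mathcal H$ under which every polynomial $Q$ of degree at most $L$ in the entries of $Y$ satisfies*
$$\big[E\{Q(Y)-\sigma_{u,11}\}^2\big]^{1/2}\ge cL^{-10}\min\{p^{-1/2},\,T^{-2\alpha/(2\alpha+K)}\},$$
*where $c=c(\alpha,K)$. If $T\le p^2$ and $\nu\ge7\kappa$, the prior probability of $\mathcal H_\nu$ tends to one as $p\to\infty$.*

For $K>2\alpha$, the quantity $T^{-2\alpha/(2\alpha+K)}$ exceeds the observed-factor rate by a power of $T$. Polynomials of polylogarithmic degree therefore cannot lower the exponent in (3.3). The theorem does not rule out all polynomial-time algorithms.

**Example 3.1.** Take three factors, Lipschitz functions and $m=1$. For $p\ge\sqrt T$, the minimax rate is $T^{-1/2}+(pT)^{-2/7}$ up to logarithms. It becomes parametric at $p=T^{3/4}$. Low-degree polynomials need $p\ge T^{1-o(1)}$ for that accuracy, and the convex estimator reaches it at $p=T$.

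## 4 Choice of Threshold

For Hölder functions with $K\le4\alpha$ and $\kappa\ge D+1$, the threshold can be a large multiple of $\sqrt{\ell/T}+\ell^{3/2}/\sqrt n$.

Under (D) and Assumption 3.2, no threshold level is needed. Keep $\tilde\sigma_{ij}$ only if it is among the $m$ largest entries in modulus in both row $i$ and row $j$. To analyze this rule, let $a=\|\widetilde\Sigma-\Sigma_u\|_{\max}$. If $|\sigma_{u,ij}|>2a$, its estimate is larger in modulus than the estimate of any zero entry, so it is kept. Each row of the error therefore has at most $2m$ nonzero entries, each of modulus at most $2a$. The spectral error is at most $4ma\le Cm\nu\omega_T$. This version uses only $m$ and $\kappa$, and one value of $\kappa$ serves every $(\alpha,K)$ with $D<\kappa$.

## 5 Applications

**Example 5.1** (Local dependence of test items). Let $y_{it}\in\{0,1\}$ be the answer of person $t$ to item $i$, and let $f_t$ be that person's abilities. Items that share a reading passage remain dependent given $f_t$, as in (D). Under the conditions of Theorem 3.1(ii), $\widehat\Sigma_u$ discards every pair with $\sigma_{u,ij}=0$ and keeps every pair with $|\sigma_{u,ij}|\ge2\tau$. No parametric form for the item response functions is used.

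**Example 5.2** (Linear factors of unknown number and strength). Take the linear model with $\|X\|_{\max}\le M\sqrt\ell$, serially independent errors satisfying (G) with $m=1$, and loadings as in Remark 3.1(1) with bounded $\nu$. Any fixed $\kappa\ge K+2$ gives the rate
$$m_p\big(\sqrt{\ell/T}+\ell^{3/2}/\sqrt p\big)^{1-q}.$$
Compared with the bound for POET, allowing for nonlinearity costs only logarithmic factors.

## 6 Conclusion and Discussion

A large cross-section can replace observed factors even when they act through unknown nonlinear functions. Theorem 3.2 determines, up to logarithms, how many series this takes and what is lost with fewer, down to $n=\sqrt T$.

Our results concern $\Sigma_u$ and its inverse, and not the covariance of $y_t$. They require the errors to be independent over time given the factors, whereas POET allows mixing. The minimax rate for $n<\sqrt T$ remains open. So does the best rate attainable in polynomial time when (3.3) fails.

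# APPENDIX

"With high probability" means with probability at least $1-C(pT)^{-A}$, where $A$ can be made any fixed number by enlarging the constants. Union bounds over polynomially many events are used without comment.

## A Thresholding a contrast covariance

Let $\xi$ have independent centered entries with $Ee^{z\xi_k}\le e^{Cz^2}$ for all real $z$. For a fixed vector $a$, a fixed matrix $B$ and $z>0$, each of the bounds
$$|a'\xi|\le C\sqrt z\,\|a\|,\qquad |\xi'B\xi-E\xi'B\xi|\le C(\sqrt z\,\|B\|_F+z\|B\|) \tag{A.1}$$
holds with probability at least $1-2e^{-z}$. The second is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

**Lemma A.1.** *Suppose Assumption 3.1(i) holds, and $W\in\mathcal W_\kappa$ is independent of $(U_i,U_j)$. Then, with high probability,*
$$|Y_i'WY_j-\sigma_{u,ij}|\le C\{\beta_i(W)+\beta_j(W)+\sqrt{\ell/T}\}.$$

*Proof.* Condition on $W$. Since $W\succeq0$, we have $|X_i'WX_j|\le(\beta_i+\beta_j)/2$. By (2.1), $\|WX_i\|^2\le\kappa\beta_i/T$. Thus (A.1) gives
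$$|X_i'WU_j|\le C\sqrt{\beta_i\ell/T}\le\beta_i+C\ell/T,$$
and the same holds with $i$ and $j$ exchanged.

Finally, $EU_i'WU_j=\sigma_{u,ij}$. By polarization, $4U_i'WU_j$ is the difference of the quadratic forms of $W$ in $U_i+U_j$ and $U_i-U_j$. Each of these vectors has independent sub-Gaussian entries. By (A.1) and (2.1), the deviation from the mean is at most $C(\sqrt{\ell/T}+\ell/T)$. Now use $\ell\le T$. ∎

**Lemma A.2.** *Let $\widetilde\Sigma$ be any symmetric matrix. Suppose that, for some $W\in\mathcal W_\kappa$ and $\omega>0$,*
$$\bar\beta(W)\le C_0\omega,\qquad |\tilde\sigma_{ij}-\sigma_{u,ij}|\le C_0\{\beta_i(W)+\beta_j(W)+\omega\}\quad\text{for all }i,j. \tag{A.2}$$
*Then conclusions (i) and (ii) of Theorem 3.1 hold for $\widetilde\Sigma$ and its thresholded version, with $\omega$ in place of $\omega_T$ and $C=C(C_0)$.*

*Proof.* For (i), let $J=\{i:\beta_i(W)\le C_0\omega/\epsilon\}$. Markov's inequality gives $|J|\ge(1-\epsilon)p$. For (ii), sum Assumption 3.2 over the contrasts that make up $W$. This gives $\max_i\beta_i(W)\le\nu\bar\beta(W)$, and we let $J$ contain all indices. In both cases $|\tilde\sigma_{ij}-\sigma_{u,ij}|\le\tau/2$ on $J\times J$.

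If such an entry is kept, then $|\sigma_{u,ij}|\ge\tau/2$ and the error is at most $\tau/2$. If it is removed, the error is $|\sigma_{u,ij}|\le3\tau/2$. Either way the error is at most $2|\sigma_{u,ij}|^q\tau^{1-q}$. The spectral norm of a symmetric matrix is at most its largest absolute row sum, which proves both spectral bounds.

For the inverse, use $\lambda_{\min}(\widehat\Sigma_u)\ge c_1/2$ and $\widehat\Sigma_u^{-1}-\Sigma_u^{-1}=\widehat\Sigma_u^{-1}(\Sigma_u-\widehat\Sigma_u)\Sigma_u^{-1}$. ∎

## B Proofs for Section 2

**Lemma B.1.** *Let $\Phi$ be a $k\times D$ matrix and $a\in(0,1]^k$. There is a matrix $A=\sum_lv_lv_l'$, where each $v_l$ has at most $D+1$ nonzero entries and $\Phi'v_l=0$, such that:*

*(a) $A_{tt}\le a_t$ for every $t$, with equality for all but at most $2D$ indices;*

*(b) the off-diagonal part of $A$ has squared Frobenius norm at most $4D$.*

*Proof.* For $w\in[1,2]^k$, let $\Lambda=\operatorname{diag}(\sqrt{a_tw_t})$, and let $P$ be the orthogonal projection onto the column space of $\Lambda\Phi$. Its rank $r\le D$ does not depend on $w$, so $P$ is continuous in $w$. By Brouwer's theorem there is $w$ with
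$$w_t=1/\max\{1-P_{tt},1/2\}\quad\text{for all }t.$$
Put $A=\Lambda(I-P)\Lambda$. Then $A_{tt}=a_tw_t(1-P_{tt})\le a_t$, with equality when $P_{tt}\le1/2$. Since $\operatorname{tr}P\le D$, this proves (a). Part (b) follows from $\|\Lambda P\Lambda\|_F^2\le4D$.

To decompose $A$, let the columns of $\Psi$ be an orthonormal basis of the range of $P$. By the Cauchy–Binet formula, for every $z$,
$$z'(I-P)z=\det([\Psi,z]'[\Psi,z])=\sum_{|S|=r+1}\det([\Psi,z]_S)^2,$$
where the subscript selects rows. Each determinant in the sum is a linear form $h_S'z$, with $h_S$ supported on $S$ and $\Psi'h_S=0$. Hence $A=\sum_S(\Lambda h_S)(\Lambda h_S)'$ and $\Phi'\Lambda h_S=0$. ∎

**Proof of Proposition 2.1.** (i) Give each date a capacity $a_t=1$. For $l=j,j-1,\dots,0$ in turn, partition $[0,1]^K$ into the $2^{lK}$ dyadic cubes of side $2^{-l}$. In each cube, apply Lemma B.1 to the dates of positive capacity whose factors lie in that cube. The rows of $\Phi$ are the $D$ monomials evaluated at these factors. Then subtract the diagonal of the resulting matrix from the capacities.

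Let $A_l$ be the sum of the matrices obtained at level $l$, extended by zeros to size $T\times T$. Its generating vectors are contrasts, because the constant function is one of the monomials. After level $l$, at most $2D\,2^{lK}$ dates have positive capacity. Therefore
$$\operatorname{tr}A_j\le T,\qquad \operatorname{tr}A_l\le2D\,2^{(l+1)K}\quad(l<j).$$

The final capacity vector satisfies $|a|_1\le2D$. With $e_t$ the standard basis vectors, set
$$B=\sum_{s<t}\frac{a_s+a_t}{T-2}(e_s-e_t)(e_s-e_t)',\qquad \eta=\frac{|a|_1}{T-2}.$$
Then $B_{tt}=a_t+\eta$ and $\operatorname{tr}B\le8D$. It follows that
$$W=\frac{A_0+\dots+A_j+B}{T(1+\eta)}\in\mathcal W_\kappa.$$

On a cube of level $l$, the function $g_i$ is within $C2^{-\alpha l}$ of a Taylor polynomial, which the contrasts of that cube annihilate. Thus $X_i'A_lX_i\le C2^{-2\alpha l}\operatorname{tr}A_l$. Also $X_i'BX_i\le2\|X\|_{\max}^2\operatorname{tr}B$. Since $N\le T$,
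$$\beta_i(W)\le CN^{-2\alpha/K}+\frac CT\Big(1+\sum_{l<j}2^{l(K-2\alpha)}\Big)\le C\Big(N^{-2\alpha/K}+\frac{\log T}T\Big).$$

By Lemma B.1(b), the off-diagonal part of $A_j$ has squared Frobenius norm at most $4DN$. The matrix $\sum_{l<j}A_l+B$ is positive semidefinite, with trace at most $CN$ and norm at most $\kappa(1+\eta)$. Its squared Frobenius norm is therefore at most $CN$. Since $W-I/T$ is the off-diagonal part of $W$, the second bound follows.

(ii) Apply Lemma B.1 once to all dates, with rows $(1,f_t')$, and add $B$ as above. Only $B$ contributes to the bias. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

We verify (A.2) with $W=\widehat W$ and $\omega=\omega_T$. With high probability,
$$\|U\|_{\max}+\|Y\|_{\max}\le C\sqrt\ell. \tag{C.1}$$

*Step 1: the average bias.* We have $Ee^{a'u_t}\le e^{Mm\|a\|^2}$ for every $a\in\mathbb R^p$. This is immediate under (G). Under (D), color the graph properly with $m$ colors. The errors within a color class are independent, and Hölder's inequality across the classes gives the bound.

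Let $G=X'X/p$ and $\widehat G=Y'Y/p$. For $s\ne t$,
$$p(\widehat G_{st}-G_{st})=y_s'u_t+x_t'u_s.$$
The vector $y_s$ is independent of $u_t$. Hence, with high probability, the right side is at most $C\sqrt{m\ell}\,(\|y_s\|+\|x_t\|)$ in modulus. By (C.1),
$$\max_{s\ne t}|\widehat G_{st}-G_{st}|\le C\ell/\sqrt n.$$

Let $W^*$ attain $\delta_\kappa$. The matrix $\widehat W-W^*$ has zero diagonal and $|\widehat W-W^*|_1\le2\kappa$. On $\mathcal W_\kappa$ we have $|W_{st}|\le1/T$, and so $0\le\psi\le\kappa\log(1+T)$. The optimality of $\widehat W$ gives
$$\bar\beta(\widehat W)-\delta_\kappa=\operatorname{tr}\{G(\widehat W-W^*)\}\le\lambda\psi(W^*)+\frac{C\ell}{\sqrt n}\le\frac{C\ell^{3/2}}{\sqrt n}.$$

*Step 2: stability.* We use the stability argument of Bousquet and Elisseeff (2002), in the norm $|\cdot|_1$. By the Cauchy–Schwarz inequality, the Hessian of $\psi$ at any $W\in\mathcal W_\kappa$ satisfies
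$$\nabla^2\psi(W)[V,V]=\sum_{s,t}\frac{V_{st}^2}{T^{-2}+|W_{st}|}\ge\frac{|V|_1^2}{1+\kappa}. \tag{C.2}$$
For $k=1,2$, let $W_k$ minimize $\operatorname{tr}(G_kW)+\lambda\psi(W)$ over $\mathcal W_\kappa$. Adding the two first-order conditions gives
$$\frac{\lambda|W_1-W_2|_1^2}{1+\kappa}\le\operatorname{tr}\{(G_2-G_1)(W_1-W_2)\}.$$
Consequently
$$|W_1-W_2|_1\le(1+\kappa)\|G_1-G_2\|_{\max}/\lambda. \tag{C.3}$$

*Step 3: removing two series.* Fix $i,j$. Under (D), obtain $u_t^\circ$ from $u_t$ by setting to zero the coordinates $i$, $j$ and their neighbors. Under (G), put $u_t^\circ=u_t-E(u_t\mid u_{it},u_{jt})$. In both cases $Y^\circ=X+U^\circ$ is independent of $(U_i,U_j)$. On the event (C.1),
$$|u_t-u_t^\circ|_1\le Cm\sqrt\ell,\qquad\|Y^\circ\|_{\max}\le C\sqrt\ell.$$
Under (G) these bounds hold because $u_t-u_t^\circ$ is a combination of at most two columns of $\operatorname{cov}(u_t)$, with coefficients at most $C\sqrt\ell$.

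It follows that $\|\widehat G-Y^{\circ\prime}Y^\circ/p\|_{\max}\le C\ell/n$. Let $W^\circ$ solve (2.2) with data $Y^\circ$. By (C.3), $|\widehat W-W^\circ|_1\le C\sqrt{\ell/n}$. Replacing $\widehat W$ by $W^\circ$ therefore changes each of $Y_i'WY_j$, $\beta_i(W)$ and $\beta_j(W)$ by at most $C\ell^{3/2}/\sqrt n$. Lemma A.1 applies to $W^\circ$ and gives the second part of (A.2). Lemma A.2 completes the proof. ∎

### C.2 Proof of Theorem 3.2: upper bounds

When the factors are observed, take $W$ from Proposition 2.1 with $N\asymp T$. Lemmas A.1 and A.2, with $q=0$, give the upper bound in (iii).

Now let the factors be latent. If $n<\ell$, then $\ell^2\rho\ge\ell^2/n\ge1$, and the zero matrix has the required accuracy. So assume $n\ge\ell$.

*The estimator.* Let $N$ be the largest power of $2^K$ not exceeding $\min\{T,(nT)^{K/(4\alpha+K)}\}$. Take a regular grid in $[0,1]^K$ with mesh of order $T^{-1/\min(\alpha,1)}$. For each path of $T$ grid points, fix a matrix given by Proposition 2.1(i). Call the resulting family $\mathcal F$. Then $\log|\mathcal F|\le CT\ell$, and every member satisfies $\|W-I/T\|_F\le C\sqrt N/T$. Searching over latent positions is familiar from graphon estimation (Gao, Lu and Zhou, 2015).

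Rounding the true factors to the grid changes each $x_{it}$ by at most $C/T$. Hence some $W^*\in\mathcal F$ satisfies
$$\max_i\beta_i(W^*)\le C(N^{-2\alpha/K}+\ell/T). \tag{C.4}$$

Assign the series independently and uniformly to $R=20m$ groups. For the $r$th group $S$, let $\widehat W_r$ minimize $\sum_{i\in S}Y_i'WY_i$ over $\mathcal F$, with ties broken in a fixed order. Let $\tilde\sigma_{ij}$ be the median of $Y_i'\widehat W_rY_j$ over $r$. The estimator $\check\Sigma_u$ thresholds these medians at a large multiple of $\ell^2\rho$.

*Step 1: the partition.* Write $b_S(W)=\sum_{i\in S}\beta_i(W)$. By binomial tail bounds, with high probability every group has at most $Cn$ members, and every series has at most $C\ell$ neighbors in its own group. We claim that, also with high probability, every group satisfies
$$\bar\beta(W)\le C\{b_S(W)+\ell\}/n\quad\text{for all }W\in\mathcal W_\kappa. \tag{C.5}$$

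Fix a unit contrast $v$. The variable $Z=\sum_{i\in S}(v'X_i)^2$ is a sum of independent terms in $[0,\kappa]$. Hence $Ee^{-Z/\kappa}\le e^{-EZ/(2\kappa)}$, and
$$P(Z\le EZ/2-z)\le e^{-z/\kappa}.$$
Apply this with $z=C\ell$ to a $1/p$-net of the unit contrasts on each support of size $\kappa$. These nets have at most $(3pT)^\kappa$ points in total. Moving to a nearest net point changes $Z$ and $EZ$ by at most $2\kappa$. Thus $EZ\le2Z+C\ell$ for all unit contrasts.

Now $EZ\ge(n/20)\,p^{-1}\sum_i(v'X_i)^2$. Sum over the contrasts that make up $W$, whose squared norms add to one. This proves (C.5). We condition on a partition with all these properties.

*Step 2: the average bias.* For a group $S$,
$$\sum_{i\in S}Y_i'WY_i=b_S(W)+2\sum_{i\in S}X_i'WU_i+\sum_{i\in S}U_i'(W-I/T)U_i+\frac1T\sum_{i\in S}\|U_i\|^2.$$
The last term does not depend on $W$, and the two middle terms have mean zero.

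Split $S$ into at most $C\ell$ sets that contain no edges. Within such a set $S'$, all errors are independent. Apply (A.1) with $z=CT\ell$, and take a union bound over $\mathcal F$. With high probability, for all $W\in\mathcal F$, the contribution of $S'$ to the two middle terms is at most
$$C\big\{\sqrt{\ell\,b_{S'}(W)}+\sqrt{\ell|S'|N/T}+\ell\big\}$$
in modulus. By the Cauchy–Schwarz inequality, the total over all $S'$ is at most
$$C\ell\sqrt{b_S(W)}+C\ell\sqrt{nN/T}+C\ell^2\le\tfrac12b_S(W)+C\ell\sqrt{nN/T}+C\ell^2.$$
Comparing $\widehat W_r$ with $W^*$ gives
$$b_S(\widehat W_r)\le3b_S(W^*)+C\ell\sqrt{nN/T}+C\ell^2.$$
By (C.4), (C.5), the choice of $N$, and $1/n\le T^{-1/2}$,
$$\bar\beta(\widehat W_r)\le C\Big(N^{-2\alpha/K}+\frac\ell T+\ell\sqrt{\frac N{nT}}+\frac{\ell^2}n\Big)\le C\ell^2\rho.$$
The same bound holds for $\overline W=R^{-1}\sum_r\widehat W_r\in\mathcal W_\kappa$.

*Step 3: the median.* Fix $i,j$. At most $2m=R/10$ groups contain $i$, $j$ or one of their neighbors. For every other group, $\widehat W_r$ is independent of $(U_i,U_j)$, so Lemma A.1 applies.

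At most $R/10$ groups have $\beta_i(\widehat W_r)>10\beta_i(\overline W)$, and the same holds for $j$. Therefore at least $7R/10$ of the estimates lie within
$$C\{\beta_i(\overline W)+\beta_j(\overline W)+\sqrt{\ell/T}\}$$
of $\sigma_{u,ij}$, and so does their median. This is (A.2) with $W=\overline W$ and $\omega=\ell^2\rho$. Lemma A.2 with $q=0$ proves (i). ∎

### C.3 Proof of Theorem 3.2: lower bounds

The main step is to show that one series can follow a hidden grouping of the dates without this being detectable, even with the help of all the other series.

Let $1\le N\le T$ and $\Delta=\lceil2T/N\rceil$. Draw labels $c_1,\dots,c_T\in\{1,\dots,N\}$ in order, each uniformly among the labels used fewer than $\Delta$ times so far. At every step at least $N/2$ labels are available.

Given the labels, an *active row* is generated as follows. Draw independent fair signs $z_1,\dots,z_N$. Then draw independent $y_t\in\{-1,1\}$ with means $\sqrt\delta\,z_{c_t}$. Let $P_k$ be the law of $k$ active rows that share the labels and are otherwise independent. Let $\mathsf U$ be the uniform law on $\{-1,1\}^T$.

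**Lemma C.1.** *If $\delta\Delta\le1/8$ and $4n\delta^2\Delta\le1$, then $\mathrm{TV}(P_{k+1},P_k\otimes\mathsf U)\le1/4$ for every $0\le k<n$.*

*Proof.* Let $d_k=\mathrm{KL}(P_k\,\|\,\mathsf U^{\otimes k})$. Then
$$\mathrm{KL}(P_{k+1}\,\|\,P_k\otimes\mathsf U)=d_{k+1}-d_k.$$
This increment is $T\log2$ minus the entropy of row $k+1$ given the earlier rows. By exchangeability it is nondecreasing in $k$. For $k<n$ it is therefore at most $d_{2n}/n$.

Let $(\tilde c,\tilde z)$ be an independent copy of $(c,z)$, and put
$$Z_t=E_{z,\tilde z}\prod_{s\le t}(1+\delta z_{c_s}\tilde z_{\tilde c_s}),\qquad Z_0=1.$$
The second moment of $dP_{2n}/d\mathsf U^{\otimes2n}$ under the uniform law is $EZ_T^{2n}$. By Jensen's inequality, $d_{2n}\le\log EZ_T^{2n}$.

Fix $t$. Form the bipartite multigraph on two copies of the label set, with an edge $(c_s,\tilde c_s)$ for each $s<t$. Its degrees are at most $\Delta$. For an edge set $H$, let $\partial H$ be its set of vertices of odd degree. Expanding the product shows that $Z_t=Z_{t-1}(1+\delta\chi_{c_t\tilde c_t})$, where, for a left vertex $a$ and a right vertex $b$,
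$$\chi_{ab}=\frac{\sum_{H:\,\partial H=\{a,b\}}\delta^{|H|}}{\sum_{H:\,\partial H=\emptyset}\delta^{|H|}}\ge0.$$

Each $H$ in the numerator is the disjoint union of a path from $a$ to $b$ and a set counted in the denominator. Hence $\chi_{ab}$ is at most the sum of $\delta^{\text{length}}$ over all such paths. This is the path bound of Fisher (1967) for Ising correlations. At most $\Delta^l$ paths of length $l$ start at $a$, so
$$\sum_b\chi_{ab}\le\sum_{l\ge1}(\delta\Delta)^l\le2\delta\Delta.$$
In particular $2n\delta\chi_{ab}\le1$, and therefore $(1+\delta\chi_{ab})^{2n}\le1+4n\delta\chi_{ab}$.

Given the earlier labels and $c_t$, each value of $\tilde c_t$ has probability at most $2/N$. Thus
$$EZ_t^{2n}\le(1+16n\delta^2\Delta/N)\,EZ_{t-1}^{2n}.$$
Iterating gives $d_{2n}\le16n\delta^2\Delta T/N\le8n\delta^2\Delta^2\le n/8$. Each increment with $k<n$ is at most $1/8$, and Pinsker's inequality finishes the proof. ∎

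Since $\mathcal H_\nu\subset\mathcal H$ and $\|\cdot\|_{(\epsilon)}\le\|\cdot\|$, it suffices to bound the trimmed loss from below on $\mathcal H_\nu$.

*Step 1: three priors.* Form $n$ blocks of $m$ identical series, and set the remaining series to zero. Note that $p\le2mn$. The errors of different blocks are independent, so (D) holds. Draw $\theta$ uniformly from $\{0,1\}^n$. Under each prior, block $b$ of $\Sigma_u$ will equal $(1-\delta\theta_b)\mathbf 1\mathbf 1'$.

**(a)** Let $X=0$, fix any factors, and let the entries of block $b$ be independent $N(0,1-\delta\theta_b)$ over time. Take $\delta=cT^{-1/2}$. Changing one $\theta_b$ changes the law of the data by at most $CT\delta^2$ in Kullback–Leibler divergence. For small $c$ the total variation distance is at most $1/4$.

For the other two priors, choose points $a_1,\dots,a_N\in[0,1]^K$ separated by a constant multiple of $N^{-1/K}$. Set $f_t=a_{c_t}$, for labels specified below. Draw independent vectors $z_b$ uniformly from $\{-1,1\}^N$. Let block $b$ take values $\pm1$, independently over time, with means $\sqrt\delta\,\theta_bz_{b,c_t}$. Placing disjoint rescaled smooth bumps at the $a_k$ shows that these means are values of a function in $\mathcal C^\alpha$, provided
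$$\delta\le c_0N^{-2\alpha/K} \tag{C.6}$$
for a small constant $c_0=c_0(\alpha,K)$.

**(b)** Take $N=T$, $c_t=t$ and $\delta=c_0T^{-2\alpha/K}$. After averaging over the $z_b$, the law of the data does not depend on $\theta$.

**(c)** This prior is needed only when $\rho_*=(nT)^{-2\alpha/(4\alpha+K)}$ is the largest term of (3.1). Put $N_*=(nT)^{K/(4\alpha+K)}$, so that
$$N_*^{-2\alpha/K}=\rho_*,\qquad N_*/T=n\rho_*^2.$$
Since $\rho_*\ge T^{-2\alpha/K}$, we have $N_*\le T$. Since $\rho_*\ge T^{-1/2}$ and $T\le n^2$, we have $n\rho_*\ge1$.

Take $N=\lceil N_*\rceil$, $\delta=c\rho_*$, and the random labels of Lemma C.1. Then $\Delta\le3/(n\rho_*^2)$, so $\delta\Delta\le3c$ and $n\delta^2\Delta\le3c^2$. For small $c$, condition (C.6) and the conditions of Lemma C.1 hold.

Under each of the three priors, changing one coordinate of $\theta$ thus changes the law of the data by at most $1/4$ in total variation.

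*Step 2: pervasiveness.* Assumption 3.2 is trivial under (a). Under (b) and (c), put $V=n^{-1}\sum_b\theta_bz_bz_b'$. By Hoeffding's inequality, with probability at least $1-CN^2e^{-cn}$, the diagonal entries of $V$ are at least $0.4$ and its other entries are at most $1/(10\kappa)$ in modulus. This probability tends to one because $N\le T\le n^2$.

For a contrast $v$, let $\bar v\in\mathbb R^N$ contain the sums of its entries over dates with the same label. It has at most $\kappa$ nonzero entries. On the event above,
$$\max_i(v'X_i)^2\le\kappa\delta\|\bar v\|^2,\qquad \frac1p\sum_i(v'X_i)^2\ge\frac\delta2\,\bar v'V\bar v\ge0.15\,\delta\|\bar v\|^2.$$
The model then belongs to $\mathcal H_\nu$.

*Step 3: reduction to testing.* Given an estimator, call $\vartheta\in\{0,1\}$ *compatible* with block $b$ if some subset of more than $3m/4$ of its indices carries a submatrix of the estimator at spectral distance less than $m\delta/4$ from $(1-\delta\vartheta)\mathbf 1\mathbf 1'$. Two such subsets share more than $m/2$ indices, so at most one value is compatible. Let $\hat\theta_b$ be that value if it exists, and zero otherwise.

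Suppose the trimmed loss is less than $m\delta/4$, and let $J$ attain it. At most $4\epsilon p/m\le n/8$ blocks have $m/4$ or more indices outside $J$. All other blocks are decoded correctly.

By Step 1, however, $P(\hat\theta_b\ne\theta_b)\ge3/8$ for every $b$. The number of errors therefore exceeds $n/8$ with probability at least $(3/8-1/8)/(7/8)=2/7$. Subtracting the prior probability of leaving $\mathcal H_\nu$ leaves at least $1/4$ for large $T$.

The prior corresponding to the largest term of (3.1) has $\delta\ge c\rho$, which proves (ii). Priors (a) and (b) have fixed factors, so they also prove the lower bound in (iii). ∎

### C.4 Proof of Theorem 3.3

We use the bound of Schramm and Wein (2022, Theorem 2.7) for binary observations, in the following form. Let $(\theta_1,X)$ be random, with $\theta_1$ bounded and $\|X\|_{\max}\le1/2$. Given these, let the $y_{it}$ be independent signs with means $x_{it}$. Then every polynomial $Q$ of degree at most $L$ satisfies
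$$E\{Q(Y)-\theta_1\}^2\ge\operatorname{var}(\theta_1)-\sum_{1\le|\Gamma|\le L}4^{|\Gamma|}\operatorname{cum}_\Gamma^2. \tag{C.7}$$
Here $\Gamma$ ranges over sets of pairs $(i,t)$, and $\operatorname{cum}_\Gamma$ is the joint cumulant of $\theta_1$ and $(x_{it})_{(i,t)\in\Gamma}$. The counting below is close to that of Even, Giraud and Verzelen (2024) for clustering.

Put
$$N=\lceil T^{K/(2\alpha+K)}\rceil,\qquad \delta_0=\min\{p^{-1/2},T^{-2\alpha/(2\alpha+K)}\},\qquad \delta=\eta\delta_0,\qquad\eta=c(2L)^{-10},$$
with $c\le1/10$ small enough for (C.6). Since $K\ge2\alpha$,
$$p\delta_0^2\le1,\qquad T\delta_0\le N,\qquad T\le N^2. \tag{C.8}$$
Use the binary prior of Section C.3 with $m=1$, but with independent uniform labels. Thus $x_{it}=\sqrt\delta\,\theta_iz_{i,c_t}$ and $\sigma_{u,11}=1-\delta\theta_1$. Step 2 of that section holds for any labels, and proves the assertion about $\mathcal H_\nu$.

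View $\Gamma$ as a bipartite graph with $k$ edges, $r$ series and $d$ dates. A joint cumulant vanishes when its arguments split into two independent families. Hence $\operatorname{cum}_\Gamma=0$ unless $\Gamma$ is connected and contains series 1.

Expand the cumulant in products of moments, over the partitions of its $k+1$ arguments. The absolute coefficients sum to at most $(k+1)^{k+1}$. Given the labels, the moment of a part vanishes unless its edges can be paired within each series so that paired dates have equal labels. A pairing defines a graph on the dates. The probability that it has equal labels is $N^{-\mathrm{rk}}$, where $\mathrm{rk}$ is the number of vertices of that graph minus its number of components.

Choose one pairing for each part; there are at most $k^k$ choices. The sum of their ranks is at least the rank $d-h$ of their union, where $h$ is the number of components of the union. We have two bounds on $h$.

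- Every component contains at least two dates, so $h\le d/2$.
- The incidence graph between the $r$ series and the $h$ components is connected and has at most $k/2$ edges, so $h\le k/2-r+1$.

With $h_*=\min\{d/2,\,k/2-r+1\}$, we obtain
$$|\operatorname{cum}_\Gamma|\le(2L)^{3k}\delta^{k/2}N^{-(d-h_*)}.$$
The cumulant is zero if $h_*<1$.

There are at most $p^{r-1}T^dk^{2k}$ graphs with given $(k,r,d)$ that contain series 1. For $h_*\ge1$, (C.8) gives
$$p^{r-1}T^d\delta_0^kN^{-2(d-h_*)}\le T^d\delta_0^{2h_*}N^{-2(d-h_*)}=\Big(\frac{T\delta_0}N\Big)^{2h_*}\Big(\frac T{N^2}\Big)^{d-2h_*}\le1.$$
There are at most $k^2\le4^k$ choices of $(r,d)$. The sum in (C.7) is therefore at most
$$\sum_{k=1}^L16^kL^{2k}(2L)^{6k}\eta^k\le\sum_{k\ge1}\{(2L)^{10}\eta\}^k\le\frac19.$$
Since $\operatorname{var}(\theta_1)=1/4$, every polynomial of degree at most $L$ has mean squared error at least $1/8$ for $\theta_1$. It thus has mean squared error at least $\delta^2/8$ for $\sigma_{u,11}$. ∎
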